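# Monotone Multi-Compositions over Solid Cones: the Maximal Depth in Dimension $n$ Is $n$

Claude

*Autonomous unpublished manuscript*

We study the least number of layers needed to write a convex mapping as $g\circ h_m\circ\dots\circ h_1$. The factors are convex with closed epigraphs, the intermediate Banach spaces are ordered by cones with nonempty interior, and every factor except $h_1$ is nondecreasing on its whole space. For scalar functions with a continuous affine minorant, we characterize this number without reference to intermediate spaces. We deduce that every proper componentwise convex mapping from $\mathbb R^n$ to $\mathbb R^q\cup\{+\infty\}$, semicontinuous or not, has such a representation with $m=n$, with intermediate spaces $\ell_\infty(\Gamma)$ and with $g$ linear. The indicator of a bounded convex $G_\delta$ set can need all $n$ layers. In every infinite-dimensional Banach space, convex functions with compact domain can need any prescribed number of layers.

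Keywords: Multi-composed convex mappings, solid ordering cones, epi closed mappings, faces of convex sets, depth of a composition.

Mathematics Subject Classification: 52A41, 46B40, 90C25, 90C29, 90C48.

## 1. Introduction

Wanka and Wilfer [13] developed a duality theory for objective functions built from an arbitrary finite number of cone-convex layers. Sequential subdifferential rules for such functions were obtained in [7], and Dali, Laghdir and Moustaid [4] extended them to weak and proper Pareto subdifferentials. In [4] the inner layers only need to have closed epigraphs. For vector mappings this is weaker than lower semicontinuity (see [8]), and the composition need not be lower semicontinuous. Which convex mappings arise in this way, and how many layers do they need?

We consider this question for *solid* ordering cones, that is, cones with nonempty interior. These are the cones for which weak efficiency and the classical Slater condition make sense at every layer, and they include all the cones used in the applications of [4]. We take the layers to be nondecreasing on the whole space. This is the alternative that [4, Remark 3.1] offers for the outer mappings; the standing assumption of [4] is monotonicity on the domain together with an inclusion between ranges and domains. We call the least number of layers the *depth*, and we prove the following.

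- Every proper componentwise convex mapping from $\mathbb R^n$ to $\mathbb R^q\cup\{+\infty\}$ has depth at most $n$, even with a linear outer mapping (Theorem 4.3).
- For every $n$, the indicator of some bounded convex $G_\delta$ subset of $\mathbb R^n$ has depth $n$. The lower bound persists if each layer may satisfy either of the two monotonicity assumptions (Theorem 4.5).
- In every infinite-dimensional Banach space, each finite depth is attained by a convex function with compact domain (Theorem 4.7).

These results rest on an intrinsic description of the depth of scalar functions with a continuous affine minorant (Theorem 3.4). Our constructions use nonseparable spaces $\ell_\infty(\Gamma)$. Our lower bounds allow arbitrary Banach spaces, but they require the cones to be solid.

The closest earlier work concerns a single composition $g\circ F$ in finite dimensions. Burke, Hoheisel and Nguyen [3] give a calculus for it without lower semicontinuity. Gissler and Hoheisel [5] ask when given factors admit a suitable cone, and Vielma [11] compares the possible monotonicity assumptions. In these papers the factors are part of the data. We know of no earlier lower bound on the number of layers that holds for all Banach spaces with solid cones.

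Our upper bound descends through faces one dimension at a time. This idea is familiar from facial reduction [2], from the lexicographic description of faces (see [6]), and from Waggoner's representation of convex functions on $\mathbb R^n$ as suprema of extended affine functions [12]. The lower bound needs a different mechanism, since indicators of lexicographic half-spaces have depth at most one (Proposition 4.6). The infinite-dimensional example is modelled on the iterated weak-star sequential closures of Mazurkiewicz and Banach [1, Annexe].

Section 2 fixes the definitions. Section 3 characterizes the depth, and Section 4 applies the characterization in finite and in infinite dimensions.

## 2. Preliminaries

Banach spaces are real, and cones are convex and contain the origin. A cone $K\subseteq Y$ orders $Y$ by $y\le y'\iff y'-y\in K$. We adjoin a largest element and write $Y^\bullet:=Y\cup\{+\infty\}$. Every mapping sends $+\infty$ to $+\infty$.

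A mapping $h:X\to Y^\bullet$ is *proper* if $\operatorname{dom}h:=h^{-1}(Y)$ is nonempty. It is *convex*, respectively *epi closed*, if $\operatorname{epi}h:=\{(x,y)\in X\times Y:h(x)\le y\}$ is convex, respectively closed. The spaces $\mathbb R^q$ and $\ell_\infty(\Gamma)$ always carry the coordinatewise order, whose cone is solid. We write $\delta_C$ for the indicator of $C$, and lsc for lower semicontinuous.

**Definition 2.1.** Let $X$ be a Banach space and let $f:X\to(\mathbb R^q)^\bullet$ be proper. A *solid representation* of $f$ with $m\ge0$ layers is a factorization
$$f=g\circ h_m\circ\dots\circ h_1$$
of the following kind. The spaces $Y_1,\dots,Y_m$ are Banach spaces ordered by solid cones $K_1,\dots,K_m$. With $Y_0:=X$, $Y_{m+1}:=\mathbb R^q$ and $h_{m+1}:=g$, each $h_k:Y_{k-1}\to Y_k^\bullet$ is proper, convex and epi closed. For $2\le k\le m+1$,

**(M)** $h_k$ is nondecreasing on $Y_{k-1}$.

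The *depth* $d(f)$ is the least such $m$, or $+\infty$ if there is none. In a *mixed* representation, each of these $h_k$ satisfies (M) or the assumption of [4]:

**(N)** $h_k$ is nondecreasing on $\operatorname{dom}h_k$, and $h_{k-1}(\operatorname{dom}h_{k-1})\subseteq\operatorname{dom}h_k$.

Unlike [4], we number the layers from the inside. We put $H_k:=h_k\circ\dots\circ h_1$ and $H_0:=\mathrm{id}_X$.

**Proposition 2.2.** *In a mixed representation, every $H_k$ is convex.*

*Proof.* Let $k\ge2$, $x,x'\in\operatorname{dom}H_k$ and $\lambda\in[0,1]$. By induction,
$$H_{k-1}(\lambda x+(1-\lambda)x')\le\lambda H_{k-1}(x)+(1-\lambda)H_{k-1}(x').$$
Under (N), both sides lie in $\operatorname{dom}h_k$. So in either case we may apply $h_k$ and use its convexity. □

The following one-sided convergence describes the closedness that survives a layer.

**Definition 2.3.** Put $\theta_0:=1+\|\cdot\|$. A *scale* is a proper convex function $\theta:X\to\mathbb R^\bullet$ with $\theta\ge\theta_0$. We write $y_j\xrightarrow{\theta}x$ if, for all large $j$,
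$$x=(1-\lambda_j)y_j+\lambda_jz_j,\qquad\lambda_j\in[0,1],\quad z_j\in\operatorname{dom}\theta,\quad\lambda_j\theta(z_j)\to0.\tag{1}$$
We write $\theta\prec\varphi$ if $\varphi:X\to\mathbb R^\bullet$ is proper and convex, $\operatorname{dom}\varphi\subseteq\operatorname{dom}\theta$, and
$$y_j\xrightarrow{\theta}x\implies\varphi(x)\le\liminf_j\varphi(y_j).$$
A *tower of height $m$* for $f:X\to\mathbb R^\bullet$ consists of scales $\theta_0\le\theta_1\le\dots\le\theta_m$ such that
$$\theta_0\prec\theta_1\prec\dots\prec\theta_m\prec f.$$

**Proposition 2.4.** *Let $\theta$ be a scale.*

(a) *If $y_j\xrightarrow{\theta}x$, then $y_j\to x$ in norm, and $y_j\xrightarrow{\theta'}x$ for every scale $\theta'\le\theta$.*

(b) *Let $T$ be an affine mapping from a normed space into $X$, with $\theta\circ T$ bounded near $\xi$. If $\xi_j\to\xi$, then $T\xi_j\xrightarrow{\theta}T\xi$.*

*Proof.* (a) Condition (1) gives $\lambda_j\to0$, $\lambda_j\|z_j\|\to0$ and $\lambda_j\theta'(z_j)\to0$.

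(b) Put $\lambda_j:=\|\xi-\xi_j\|^{1/2}+1/j$ and $\zeta_j:=\xi_j+(\xi-\xi_j)/\lambda_j$. Then $\zeta_j\to\xi$, so (1) holds with $z_j:=T\zeta_j$. □

In particular, $\theta_0\prec\varphi$ means that $\varphi$ is proper, convex and lsc. A tower can therefore be made higher by repeating $\theta_0$. By (a), every scale in a tower satisfies $\theta_k\prec\theta_k$. Also, $\theta\prec\varphi$ and $\theta\prec\psi$ imply $\theta\prec\varphi+\psi$ when the sum is proper.

Let $D\subseteq\mathbb R^n$ be convex, not necessarily closed. The relative interiors of its nonempty faces partition $D$ [9, Theorem 18.2]. We denote by $F_D(x)$ the face whose relative interior contains $x$. It is the smallest face containing $x$.

**Proposition 2.5.** *Let $\theta$ be a scale on $\mathbb R^n$ with domain $D$, and let $\varphi$ be proper and convex with $\operatorname{dom}\varphi\subseteq D$. Then $\theta\prec\varphi$ if and only if the restriction of $\varphi$ to $\operatorname{ri}F$ is lsc for every face $F$ of $D$. This holds in particular when $\operatorname{dom}\varphi=D$.*

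*Proof.* A finite convex function on $F$ is continuous on $\operatorname{ri}F$. Applied to $\theta$, this gives necessity by Proposition 2.4(b). Applied to $\varphi$, it gives the last assertion.

For sufficiency, let $y_j\xrightarrow{\theta}x$. We may assume that $y_j\in\operatorname{dom}\varphi$ and $\lambda_j<1$. Then (1) gives $x\in D$ and $y_j\in F_D(x)$. Since $y_j\to x$, eventually $y_j\in\operatorname{ri}F_D(x)$, and the required inequality follows. □

## 3. An intrinsic characterization of the depth

We first extract a tower from a representation.

**Lemma 3.1.** *Let $f:X\to\mathbb R^\bullet$ be proper. Suppose that $f$ has a solid representation with $m$ layers, or that $X=\mathbb R^n$ and $f$ has a mixed one with $m$ layers. Then $f$ has a tower of height $m$ with $\operatorname{dom}\theta_k=\operatorname{dom}H_k$.*

*Proof.* For $1\le k\le m$, choose $e_k\in\operatorname{int}K_k$ and put
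$$\tau_k(x):=\inf\{t>0:H_k(x)\le te_k\},\qquad\theta_k:=\theta_{k-1}+\tau_k.$$
The function $\tau_k$ is convex and nonnegative, and $H_k(x)\le te_k$ whenever $t>\tau_k(x)$. As $e_k$ is an interior point, $\operatorname{dom}\theta_k=\operatorname{dom}\tau_k=\operatorname{dom}H_k$. Put $\tau_{m+1}:=f$ and $e_{m+1}:=1$. By the remarks after Proposition 2.4 and induction, it suffices to prove that $\theta_k\prec\tau_{k+1}$ for $0\le k\le m$.

If $X=\mathbb R^n$ and $h_{k+1}$ satisfies (N), then $\operatorname{dom}\tau_{k+1}=\operatorname{dom}\theta_k$, and Proposition 2.5 applies.

In the other cases, let $y_j\xrightarrow{\theta_k}x$ and $t>\liminf_j\tau_{k+1}(y_j)$. Along a subsequence, $H_{k+1}(y_j)\le te_{k+1}$ and $\lambda_j<1$. We must show that $H_{k+1}(x)\le te_{k+1}$. For $k=0$, this holds because $\operatorname{epi}h_1$ is closed.

For $k\ge1$, the convexity of $H_k$ and the inequality $\theta_k(z_j)>\tau_k(z_j)$ give
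$$H_k(x)\le(1-\lambda_j)H_k(y_j)+\lambda_j\theta_k(z_j)e_k.$$
Hence
$$w_j:=\frac{H_k(x)-\lambda_j\theta_k(z_j)e_k}{1-\lambda_j}\le H_k(y_j).$$
By (M), $(w_j,te_{k+1})\in\operatorname{epi}h_{k+1}$. This epigraph is closed and $w_j\to H_k(x)$ in norm, so $H_{k+1}(x)\le te_{k+1}$. □

For the converse, let $\mathcal B(\theta)$ be the set of convex functions $\chi:\operatorname{dom}\theta\to[0,\infty)$ that are bounded above by a multiple of $\theta$. For $\varphi\ge0$, put
$$\Gamma(\theta,\varphi):=\{\chi\in\mathcal B(\theta):\chi\le\varphi\text{ on }\operatorname{dom}\theta\}.$$

**Lemma 3.2.** *Let $\theta\prec\varphi$ and $\varphi\ge0$.*

(a) *The pointwise supremum of $\Gamma(\theta,\varphi)$ equals $\varphi$ on $\operatorname{dom}\theta$.*

(b) *Every convex function $\psi$ on $\operatorname{dom}\varphi$ with $0\le\psi\le\varphi$ is the pointwise limit, on $\operatorname{dom}\varphi$, of a net in $\Gamma(\theta,\varphi)$.*

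*Proof.* (a) For $N\ge1$ and $x\in\operatorname{dom}\theta$, let $\chi_N(x)$ be the infimum of $(1-\lambda)\varphi(y)+\lambda N\theta(z)$ over all convex combinations $x=(1-\lambda)y+\lambda z$ with $y\in\operatorname{dom}\varphi$ and $z\in\operatorname{dom}\theta$. Then $\chi_N$ is the convex hull of $\min\{\varphi,N\theta\}$, so it belongs to $\Gamma(\theta,\varphi)$.

Suppose that $\sup_N\chi_N(x)<r$, and choose for each $N$ a combination of cost less than $r$. Then $\lambda_N\theta(z_N)\le r/N$, so $y_N\xrightarrow{\theta}x$. Therefore $\varphi(x)\le\liminf_N\varphi(y_N)\le r$.

(b) It suffices to approximate $\psi$ on a nonempty finite set $P\subseteq\operatorname{dom}\varphi$. Now let
$$\chi_N(x):=\inf\Big\{\sum_{p\in P}a_p\psi(p)+b\varphi(y)+cN\theta(z)\Big\},$$
where the infimum runs over the convex combinations $x=\sum_pa_pp+by+cz$ with $y\in\operatorname{dom}\varphi$ and $z\in\operatorname{dom}\theta$. These functions belong to $\Gamma(\theta,\varphi)$, increase with $N$, and satisfy $\chi_N\le\psi$ on $P$.

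Fix $x\in P$ and $r>\lim_N\chi_N(x)$. We show that $\psi(x)\le r$. Choose combinations $(a_{p,N},b_N,c_N,y_N,z_N)$ of cost less than $r$. Then $c_N\theta(z_N)\to0$, and along a subsequence $a_{p,N}\to a_p$ for every $p$.

Fix $t\in(0,1)$ and put $\beta:=1-t\sum_pa_p>0$. For large $N$ we have $a_{p,N}\ge ta_p$ and $c_N<\beta$. Define
$$y':=\frac{x-t\sum_pa_pp}{\beta},\qquad y'_N:=\frac{b_Ny_N+\sum_p(a_{p,N}-ta_p)p}{\beta-c_N}.$$
The point $y'_N$ is a convex combination of $y_N$ and the points of $P$. Moreover,
$$y'=(1-c_N/\beta)\,y'_N+(c_N/\beta)\,z_N,$$
so $y'_N\xrightarrow{\theta}y'$. It follows that
$$\beta\varphi(y')\le\liminf_Nb_N\varphi(y_N)+(1-t)\max_P\varphi\le r-\sum_pa_p\psi(p)+(1-t)\max_P\varphi.$$
Thus $y'\in\operatorname{dom}\varphi$. Since $\psi$ is convex and $0\le\psi\le\varphi$,
$$\psi(x)\le t\sum_pa_p\psi(p)+\beta\varphi(y')\le r+(1-t)\max_P\varphi.$$
Letting $t\to1$ finishes the proof. □

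No semicontinuity of $\psi$ is assumed in (b). This allows one layer to record all nonnegative convex functions dominated by its scale.

**Lemma 3.3.** *Let $\theta_0\prec\theta_1\prec\dots\prec\theta_m$ be scales, with $m\ge1$. There are spaces $Y_k=\ell_\infty(\Gamma_k)$ and proper, convex, epi closed mappings $h_k:Y_{k-1}\to Y_k^\bullet$, nondecreasing for $k\ge2$, such that for $1\le k\le m$:*

(a) $\operatorname{dom}H_k=\operatorname{dom}\theta_k$;

(b) *every $\psi\in\mathcal B(\theta_k)$ equals $\ell\circ H_k$ on $\operatorname{dom}\theta_k$ for some positive functional $\ell\in Y_k^*$.*

*Proof.* We argue by induction on $k$. Put $\Gamma_k:=\Gamma(\theta_{k-1},\theta_k)$. Each $\chi\in\Gamma_k$ equals $\ell_\chi\circ H_{k-1}$ on $\operatorname{dom}\theta_{k-1}$ for some continuous convex function $\ell_\chi$ on $Y_{k-1}$. For $k=1$ we take $\ell_\chi:=\chi$, which is convex and locally bounded on $X$. For $k\ge2$ we take a positive functional given by the induction hypothesis. Define
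$$h_k(y):=\big(\max\{\ell_\chi(y),0\}\big)_{\chi\in\Gamma_k}$$
when this family is bounded, and $h_k(y):=+\infty$ otherwise. Then
$$\operatorname{epi}h_k=\{(y,w):\max\{\ell_\chi(y),0\}\le w_\chi\text{ for all }\chi\in\Gamma_k\}$$
is closed and convex. For $k\ge2$, the mapping $h_k$ is nondecreasing on $Y_{k-1}$.

By Lemma 3.2(a), $\operatorname{dom}H_k=\operatorname{dom}\theta_k$, and $H_k(x)=(\chi(x))_{\chi\in\Gamma_k}$ on this set. In particular $h_k$ is proper.

For (b), we may rescale so that $\psi\le\theta_k$. Lemma 3.2(b) gives a net $(\chi_\alpha)$ in $\Gamma_k$ converging to $\psi$ pointwise on $\operatorname{dom}\theta_k$. Any weak-star cluster point $\ell$ of the coordinate functionals $w\mapsto w_{\chi_\alpha}$ is positive and satisfies $\ell\circ H_k=\psi$ there. □

**Theorem 3.4.** *Let $X$ be a Banach space, let $f:X\to\mathbb R^\bullet$ be proper with a continuous affine minorant, and let $m\ge0$. The following are equivalent:*

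(i) $d(f)\le m$;

(ii) *$f$ has a tower of height $m$;*

(iii) *$f$ has a solid representation with $m$ layers in spaces of the form $\ell_\infty(\Gamma)$.*

*Proof.* Lemma 3.1 gives (i)⇒(ii), and (iii)⇒(i) is clear.

Assume (ii). If $m=0$, take $g:=f$. Otherwise let $a$ be the minorant and put $\varphi:=f-a$, so that $\varphi\ge0$ and $\theta_m\prec\varphi$. Apply Lemma 3.3. For each $\chi\in\Gamma(\theta_m,\varphi)$, choose a positive functional $\ell_\chi\in Y_m^*$ representing $\chi$. The function $g_0:=\sup_\chi\ell_\chi$ is proper, convex, lsc and nondecreasing. By Lemma 3.2(a), $g_0\circ H_m=\varphi$.

To restore $a$, add one coordinate to each space and use the factors
$$x\mapsto(h_1(x),a(x)),\qquad(y,s)\mapsto(h_k(y),s)\quad(2\le k\le m),\qquad(y,s)\mapsto g_0(y)+s,\tag{2}$$
where a pair with first entry $+\infty$ is read as $+\infty$. This proves (iii). □

## 4. Applications

### 4.1. The maximal depth of convex mappings on $\mathbb R^n$

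For convex sets $C\subseteq D\subseteq\mathbb R^n$, we close $C$ within each face of $D$ by putting
$$C^D:=\{x\in D:x\in\operatorname{cl}(C\cap F_D(x))\}.$$

**Lemma 4.1.** *The set $C^D$ is convex and contains $C$. For every face $F$ of $D$, the set $C^D\cap\operatorname{ri}F$ is closed in $\operatorname{ri}F$. If $x\in C^D\setminus C$, then*
$$\dim F_{C^D}(x)<\dim F_D(x).$$

*Proof.* Clearly $C\subseteq C^D$ and $C^D\cap\operatorname{ri}F=\operatorname{cl}(C\cap F)\cap\operatorname{ri}F$. Since $F_D(y)\subseteq F$ for $y\in F$, we also have
$$C^D\cap F\subseteq\operatorname{cl}(C\cap F).\tag{3}$$
If $x$ lies strictly between two points of $C^D$, then both belong to $F_D(x)$, and (3) gives $x\in C^D$. So $C^D$ is convex.

Let $x\in C^D$, $F:=F_D(x)$ and $G:=F_{C^D}(x)$. The set $C^D\cap F$ is a face of $C^D$ containing $x$, so (3) gives $G\subseteq\operatorname{cl}(C\cap F)\subseteq\operatorname{aff}F$. If $\dim G=\dim F$, then
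$$x\in\operatorname{ri}G\subseteq\operatorname{ri}\operatorname{cl}(C\cap F)=\operatorname{ri}(C\cap F)\subseteq C.\qquad\square$$

The next lemma treats the one-dimensional faces. It will allow the outer mapping to be linear.

**Lemma 4.2.** *Let $\theta\le\varphi$ be scales on $\mathbb R^n$, with domains $D$ and $C$ respectively. Suppose that $\operatorname{ri}F\subseteq C$ for every face $F$ of $D$ of dimension at least two. Then there is a scale $\eta\ge\varphi$ with domain $C$ such that $\theta\prec\eta$.*

*Proof.* Consider the intervals $J=C\cap F$ with more than one point, where $F$ is a one-dimensional face of $D$. They are faces of $C$ with pairwise disjoint relative interiors.

For each $J$ we construct an lsc convex function $\eta_J$ with domain $J$, such that $\eta_J\ge\varphi$ on $J$ with equality at the endpoints that belong to $J$. If $J$ contains two endpoints, we interpolate affinely between them. Otherwise let $\bar\varphi$ be the lsc hull of $\varphi+\delta_J$. Choose an lsc convex function $b\ge0$ with domain $J$, vanishing at the endpoint $v\in J$ if there is one. Take $\eta_J:=\max\{\bar\varphi,\varphi(v)\}+b$ if $v$ exists, and $\eta_J:=\bar\varphi+b$ if not.

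Put $\eta:=\eta_J$ on each $\operatorname{ri}J$ and $\eta:=\varphi$ elsewhere. An endpoint belonging to $J$ is an extreme point of $C$, so $\eta=\eta_J$ on all of $J$.

To check convexity, let $x$ lie strictly between $y,z\in C$. If $x\in\operatorname{ri}J$ for some $J$, then $y,z\in J$ and we use the convexity of $\eta_J$. Otherwise $\eta(x)=\varphi(x)$, and we use the convexity of $\varphi$ and $\varphi\le\eta$.

Finally, let $F$ be a face of $D$. If $\dim F\ge2$, then $\eta$ is finite and convex, hence continuous, on $\operatorname{ri}F$. If $\dim F\le1$, then on $F$ the function $\eta$ equals some $\eta_J$ or is finite at no more than one point. Proposition 2.5 gives $\theta\prec\eta$. □

**Theorem 4.3.** *Let $n,q\ge1$. Every proper convex mapping $f:\mathbb R^n\to(\mathbb R^q)^\bullet$ has a solid representation*
$$f=g\circ h_n\circ\dots\circ h_1$$
*in which the intermediate spaces have the form $\ell_\infty(\Gamma)$ and $g$ is a positive continuous linear operator.*

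*Proof.* Let $C:=\operatorname{dom}f$. Each component $f_i$, extended by $+\infty$ outside $C$, is a proper convex function on $\mathbb R^n$. It therefore has an affine minorant $a_i$. Put $\varphi:=\theta_0+\sum_i(f_i-a_i)$.

Define $D_0:=\mathbb R^n$ and, for $1\le k\le n-1$,
$$D_k:=C^{D_{k-1}},\qquad\theta_k:=\theta_0+\delta_{D_k}.$$
Lemma 4.1 and Proposition 2.5 give $\theta_0\prec\dots\prec\theta_{n-1}$. Lemma 4.1 also gives $\dim F_{D_k}(x)\le n-k$ for all $x\in D_k\setminus C$. Hence Lemma 4.2 applies to $\theta_{n-1}\le\varphi$. It yields a scale $\theta_n\ge\varphi$ with domain $C$ such that $\theta_{n-1}\prec\theta_n$.

Each $f_i-a_i$ belongs to $\mathcal B(\theta_n)$. By Lemma 3.3, $\operatorname{dom}H_n=C$ and $f_i-a_i=\ell_i\circ H_n$ with positive functionals $\ell_i$. We finish as in (2), with $g_0:=(\ell_1,\dots,\ell_q)$ and $q$ extra coordinates carrying $(a_1,\dots,a_q)$. □

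**Remark 4.4.** In the proof of the sequential rule [4, Theorem 3.5], assumption (N) serves two purposes. It makes the composition convex, and it gives $g(H_m(y_0))\le g(y_m)$ whenever $(y_{k-1},y_k)\in\operatorname{epi}h_k$ for $1\le k\le m$. Both facts hold under (M). Applied to the factors of Theorem 4.3, that rule therefore describes the weak and proper Pareto subdifferentials of every proper convex mapping $\mathbb R^n\to(\mathbb R^q)^\bullet$.

We now show that $n$ layers can be necessary, even if $g$ is allowed to be nonlinear.

**Theorem 4.5.** *For every $n\ge1$ there is a nonempty bounded convex $G_\delta$ set $C_n\subseteq\mathbb R^n$ whose indicator has no mixed representation with fewer than $n$ layers. The same holds for its vector indicator with values in $(\mathbb R^q)^\bullet$. In particular, these mappings have depth exactly $n$.*

*Proof.* **Construction.** Let $C_1:=(0,1)$. Let $n\ge2$ and suppose that $C_{n-1}$ is given. On the Euclidean unit sphere $\Sigma$ of $\mathbb R^n$, choose pairwise disjoint closed caps
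$$\kappa_j=\{x\in\Sigma:\langle u_j,x\rangle\ge c_j\},\qquad u_j\in\Sigma,\quad0<c_j<1,$$
whose union is dense and whose diameters tend to $0$. To obtain them, fix a dense sequence in $\Sigma$ and centre each new, sufficiently small cap at the first term not yet covered. Such a term exists because $\Sigma$ is connected.

Put
$$B:=\{x:\|x\|\le1,\ \langle u_j,x\rangle\le c_j\text{ for all }j\},\qquad\Delta_j:=\{x:\|x\|\le1,\ \langle u_j,x\rangle=c_j\}.$$
If $x\in\Delta_j$ and $\langle u_i,x\rangle\ge c_i$, then $x/\|x\|\in\kappa_i\cap\kappa_j$, so $i=j$. Thus the discs $\Delta_j$ are pairwise disjoint faces of $B$. Choose an injective affine image $A_j$ of $C_{n-1}$ with $\operatorname{cl}A_j\subseteq\operatorname{ri}\Delta_j$, and set
$$C_n:=B\setminus\bigcup_j(\Delta_j\setminus A_j).$$
This set is convex, because each $\Delta_j$ is a face and each $A_j$ is convex. It is $G_\delta$, because each $\Delta_j\setminus A_j$ is $F_\sigma$.

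**Every lsc convex function $\theta$ that is finite on $C_n$ is bounded above on some $\Delta_j$.** Let $R$ be the compact set obtained from $\Sigma$ by removing the open caps. It contains the rims $\Sigma\cap\Delta_j$.

Each rim is nowhere dense in $R$. Indeed, take a short open arc leaving $\kappa_j$ at a rim point $v$. If the arc missed $R$, then by connectedness it would lie in a single cap $\kappa_i$ with $i\ne j$. This would force $v\in\kappa_i\cap\kappa_j$.

Consequently $S:=\Sigma\setminus\bigcup_j\kappa_j$ is a dense $G_\delta$ subset of $R$, and $S\subseteq C_n$. By Baire's theorem, there are a number $M$ and an open set $U$ meeting $S$ such that $\theta\le M$ on $U\cap S$. Lower semicontinuity extends this bound to $U\cap R$. Every neighbourhood of a point of $S$ meets infinitely many caps, so $U$ contains some $\kappa_j$. Then $\theta\le M$ on the rim of $\kappa_j$, and hence on its convex hull $\Delta_j$.

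**Induction.** We prove that if $\mathbb R^n$ is embedded affinely in any Banach space $X$, then $\delta_{C_n}$ has no tower of height $n-1$ on $X$. For $n=1$, this says that $\delta_{C_1}$ is not lsc.

Let $n\ge2$ and suppose that $\theta_0\prec\theta_1\prec\dots\prec\theta_{n-1}\prec\delta_{C_n}$ is a tower. The scale $\theta_1$ is lsc and finite on $C_n$, so it is bounded on some $\Delta_j$. Put $L:=\operatorname{cl}A_j\subseteq\operatorname{ri}\Delta_j$. By Proposition 2.4(b), every norm convergent sequence in $L$ is $\theta_1$-convergent. Hence the first function in the list
$$\theta_2+\delta_L,\ \dots,\ \theta_{n-1}+\delta_L,\ \ \delta_{C_n}+\delta_L=\delta_{A_j}$$
is lsc. (For $n=2$ the list consists of $\delta_{A_j}$ alone.) Consecutive functions in the list are related by $\prec$, by Proposition 2.4(a) and the closedness of $L$. So $\delta_{A_j}$ has a tower of height $n-2$, contrary to the induction hypothesis.

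Since towers can be made higher, Lemma 3.1 gives the scalar lower bound. A representation of the vector indicator yields one of $\delta_{C_n}$ when $g$ is replaced by the maximum of its components. The upper bound is Theorem 4.3. □

The next result shows that $G_\delta$ cannot be replaced by $F_\sigma$ when $n\ge2$. It also shows that Theorem 4.3 then fails if all inner layers are required to satisfy (N).

**Proposition 4.6.** *A proper convex function $f:\mathbb R^n\to\mathbb R^\bullet$ has depth at most one in each of the following cases:*

(a) *$\operatorname{dom}f$ is an $F_\sigma$ set;*

(b) *$f$ has a mixed representation in which $h_2,\dots,h_m$ satisfy* (N).

*Proof.* (a) By Proposition 2.5 and Theorem 3.4, it suffices to find an lsc scale with domain $\operatorname{dom}f$. We use a standard construction. Write $\operatorname{dom}f=\bigcup_{k\ge1}A_k$ with $A_k$ nonempty, compact and convex. Put $t_k:=k\max_{A_k}\theta_0$ and
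$$\theta(x):=\inf\Big\{\sum_k\mu_kt_k:\ \mu_k\ge0,\ \sum_k\mu_k=1,\ x_k\in A_k,\ x=\sum_k\mu_kx_k\Big\}.$$
This function is convex and $\theta\ge\theta_0$. If $\sum_k\mu_kt_k\le r$, then $\sum_{k>N}\mu_k(1+\|x_k\|)\le r/N$. This uniform tail bound and the compactness of $\prod_k([0,1]\times A_k)$ show that $\theta$ is lsc. Its domain is $\operatorname{dom}f$, because a convex subset of $\mathbb R^n$ contains all absolutely convergent countable convex combinations of its points [10].

(b) We may assume $m\ge1$. The tower of Lemma 3.1 has $\operatorname{dom}\theta_1=\operatorname{dom}\theta_m$. Proposition 2.5 then gives $\theta_1\prec f$, and Theorem 3.4 applies. □

If all intermediate spaces of a solid representation are finite-dimensional, then $\operatorname{dom}f$ is a projection of the closed set $\{(y_0,\dots,y_{m+1}):(y_{k-1},y_k)\in\operatorname{epi}h_k\text{ for all }k\}$, and so it is $F_\sigma$. For $n\ge2$, infinite-dimensional intermediate spaces are therefore unavoidable in Theorem 4.3.

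### 4.2. Convex functions with compact domain in infinite dimensions

By Proposition 4.6, a convex function on $\mathbb R^n$ with compact domain has depth at most one. In infinite dimensions no such bound exists.

**Theorem 4.7.** *Let $X$ be an infinite-dimensional Banach space and let $m\ge1$. There is a proper convex function $f:X\to[0,+\infty]$ with compact domain such that $d(f)=m$.*

*Proof.* **Construction.** Put $r:=m+1$ and $I:=\mathbb N^r$, where $\mathbb N=\{1,2,\dots\}$. Choose a basic sequence in $X$, indexed as $(e_t)_{t\in I}$, with $\sum_t\|e_t\|\le1$. We identify $x\in\ell_\infty(I)$ with $\sum_tx_te_t\in X$. The cube $\Omega:=[0,1]^I$ is then compact in $X$, its topology is that of pointwise convergence, and $\theta_0\le2$ on it.

For $s\in\mathbb N^k$, write $|s|:=k$. For $x\in\ell_\infty(I)$, define recursively
$$a_s(x):=|x_s|\quad(|s|=r),\qquad a_s(x):=s_k\limsup_{j\to\infty}a_{(s,j)}(x)\quad(1\le|s|=k<r).$$
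Put
$$p_k:=\sup\{a_s:|s|\ge r+1-k\}\quad(1\le k\le r),\qquad p:=p_r,\qquad E:=\{x:p(x)<\infty\}.$$
These functions are sublinear and nondecreasing in $|x|$, and $p\ge p_1=\|\cdot\|_\infty$. If $\sum_ip(x^i)<\infty$, then downward induction on $|s|$ and the reverse Fatou lemma give $a_s(\sum_ix^i)\le\sum_ia_s(x^i)$. Hence $(E,p)$ is a Banach space.

The set $\Omega\cap E$ is a face of $\Omega$. The following functions are therefore convex:
$$f_k(x):=\begin{cases}p_k(x),&x\in\Omega\cap E,\\0,&x\in\Omega\setminus E,\\+\infty,&x\in X\setminus\Omega.\end{cases}$$
We take $f:=f_r$.

**Upper bound.** Put $\theta_1:=2+\delta_\Omega$ and $\theta_k:=2+f_k$ for $2\le k\le m$. These scales increase, $\theta_1$ is lsc, and $\theta_k\ge p_k$ on $\Omega\cap E$. It suffices to show that $\theta_k\prec f_{k+1}$ for $1\le k\le m$.

Let $y_j\xrightarrow{\theta_k}x$ with $y_j\in\Omega$. Then $x\in\Omega$, and we may assume that $x\in E$, since otherwise $f_{k+1}(x)=0$. By (1), $y_j$ and $\lambda_jz_j$ lie in $E$ for large $j$, and $p_k(\lambda_jz_j)\to0$. For $|s|\ge r-k$, the function $a_s$ is bounded by a multiple of $p_k$. Thus
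$$a_s(x)\le a_s(y_j)+a_s(\lambda_jz_j)\le f_{k+1}(y_j)+o(1).$$
Take the lower limit in $j$ and then the supremum over $s$. This gives $\theta_k\prec f_{k+1}$, and Theorem 3.4 gives $d(f)\le m$.

**Lower bound.** Suppose that $f$ has a tower $\theta_0,\dots,\theta_{m-1}$, and put $\theta_m:=\theta_{m-1}+f$. Then $\theta_0\prec\dots\prec\theta_m$, and all these scales are finite on $\Omega$. We show that $\theta_m$ is bounded on a set on which $f$ is unbounded.

For $s\in\mathbb N^k$, define $b_s\in\Omega$ by $b_s(t):=(t_k\cdots t_{r-1})^{-1}$ if $t$ extends $s$, and $b_s(t):=0$ otherwise. Empty products equal $1$. Pointwise,
$$b_s=s_k^{-1}\sum_jb_{(s,j)}\qquad(k<r).\tag{4}$$
For $c\in[0,1]^{\mathbb N^k}$, put $B_kc:=\sum_sc_sb_s\in\Omega$. If $t$ has length $l\ge k$ and extends $s\in\mathbb N^k$, then
$$a_t(B_kc)=c_s\,(t_k\cdots t_{l-1})^{-1}\le1.\tag{5}$$
If $c$ has finite support, then also $a_t(B_kc)=0$ for $|t|<k$.

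Let $V$ be the set of all $B_kc$ with $1\le k\le r$ and with $c$ rational and finitely supported. This set is countable, and $p\le1$ on it. Let
$$W_k:=\big\{B_kc:\ c\in[0,1]^{\mathbb N^k},\ (c_s/s_k)_s\in c_0(\mathbb N^k)\big\}.$$

*Step 1. For each $w\in\Omega$ there is $\delta>0$ such that $\theta_m$ is bounded on $\{w/2+z:|z|\le\delta w\}$.*

Let $T:\ell_\infty(I)\to X$ be pointwise multiplication by $w$. Let $U$ be the open ball of radius $1/2$ about the constant $1/2$ in $\ell_\infty(I)$. Each $\theta_k\circ T$ is finite and convex on $U$, and $\theta_0\circ T$ is continuous.

If $\theta_k\circ T$ is continuous on $U$, then $\theta_{k+1}\circ T$ is lsc on $U$ by Proposition 2.4(b). By Baire's theorem it is bounded above on an open subset, so it is continuous on $U$. Thus $\theta_m\circ T$ is continuous at the constant $1/2$, which proves Step 1.

*Step 2. There are $u\in\Omega\cap E$, $\varepsilon>0$ and $M<\infty$ such that $u+\varepsilon\Omega\subseteq\Omega$ and $\theta_m\le M$ on $u+\varepsilon V$.*

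Apply Baire's theorem to the complete metric space $(\Omega\cap E,p)$. For some $N$, $u_0\in\Omega\cap E$ and $\varepsilon>0$, the $p$-closure of $\{x\in\Omega\cap E:\theta_m(x)\le N\}$ contains $\{x\in\Omega\cap E:p(x-u_0)\le2\varepsilon\}$. After multiplying $u_0$ by a number slightly less than $1$ and reducing $\varepsilon$, we may assume that $u_0+2\varepsilon\le1$ pointwise.

For $v\in V$ and $j\in\mathbb N$, choose $x^{v,j}\in\Omega\cap E$ with $\theta_m(x^{v,j})\le N$, in such a way that the errors $z^{v,j}:=u_0+2\varepsilon v-x^{v,j}$ satisfy $\sum_{v,j}j\,p(z^{v,j})\le1$. Then
$$w:=\sum_{v,j}j\,|z^{v,j}|\in\Omega\cap E,\qquad|z^{v,j}|\le w/j.$$
Put $u:=u_0/2+w/4$. Then $u+\varepsilon\Omega\subseteq\Omega$ and
$$u+\varepsilon v=\tfrac12x^{v,j}+\tfrac12\big(w/2+z^{v,j}\big).$$
For $j\ge1/\delta$, convexity and Step 1 bound $\theta_m(u+\varepsilon v)$ independently of $v$.

*Step 3. For $1\le i\le m$, we have $\theta_i\le M$ on $u+\varepsilon W_{r+1-i}$.*

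All the $\theta_i$ are at most $M$ on $u+\varepsilon V$. The case $i=1$ follows because $\theta_1$ is lsc and $V$ is dense in $\Omega$ for the norm of $X$.

Assume the assertion for some $i<m$. Put $k:=r-i$, and let $v=B_kc\in W_k$ and $\lambda\in(0,1)$. For the finitely many $s$ with $c_s/s_k>\lambda$, choose a rational $c'_s\in[0,1]$ such that $0\le c_s-(1-\lambda)c'_s\le\lambda$. One can take $c'_s=1$ if $c_s=1$, and $c'_s$ slightly below $c_s$ otherwise. For all other $s$, put $c'_s:=0$. Define
$$c''_{(s,j)}:=\frac{c_s-(1-\lambda)c'_s}{\lambda s_k}\in[0,1].$$
Since $c''_{(s,j)}\le c_s/(\lambda s_k)$, the family $(c''_{(s,j)}/j)$ lies in $c_0(\mathbb N^{k+1})$. Thus $v':=B_kc'\in V$ and $v'':=B_{k+1}c''\in W_{k+1}$. By (4) and the induction hypothesis,
$$u+\varepsilon v=(1-\lambda)(u+\varepsilon v')+\lambda(u+\varepsilon v''),\qquad\theta_i(u+\varepsilon v'')\le M.$$
As $\lambda\to0$, the points $u+\varepsilon v'$ therefore $\theta_i$-converge to $u+\varepsilon v$. Since $\theta_i\prec\theta_{i+1}$, we obtain $\theta_{i+1}(u+\varepsilon v)\le M$. This proves Step 3.

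For $i=m$, Step 3 gives $f\le\theta_m\le M$ on $u+\varepsilon W_2$. For each $l\in\mathbb N$, the vector $v_l:=\sum_jb_{(l,j)}$ belongs to $W_2$, and (5) gives $p(v_l)=a_{(l)}(v_l)=l$. Hence $u+\varepsilon v_l\in\Omega\cap E$ and
$$M\ge f(u+\varepsilon v_l)=p(u+\varepsilon v_l)\ge\varepsilon l\qquad\text{for all }l,$$
which is impossible. So $f$ has no tower of height $m-1$, and Theorem 3.4 gives $d(f)=m$. □
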